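# Almost Surely Exact Attitude Takeover with a Fixed Sparse Gaussian Process under Label Noise and Sector-Bounded Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recursive sparse Gaussian process (GP) is cheap enough for onboard attitude takeover, but its available guarantee is a nonzero ultimate bound that holds with probability below one. We show that neither the fixed model size nor the label noise forces a pointing error. Each sample is weighted by a divided difference of a rescaled Lyapunov function, at unchanged order of computational cost. We assume exact state samples, sufficiently fast sampling, and conditionally zero-mean label noise of bounded variance. If the inertia mismatch and a state-proportional model error satisfy a small-gain condition, the attitude and rate errors converge to zero almost surely from any prescribed bounded set of initial states. No excitation is required. For any positive feedback gains and admissible inertia mismatch, one finite dictionary achieves this for an entire $C^2$-bounded class of target feedback laws. An additive residual of known size gives a proportional ultimate bound, independent of the noise variance. Two examples show that the small-gain threshold cannot be raised and that the weighting cannot be omitted in general.

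**Index Terms**—Attitude takeover control, almost sure convergence, Gaussian process, recursive least squares, sampled-data systems.

## I. INTRODUCTION

After capturing a noncooperative target, a servicing spacecraft must point a combined body whose inertia is poorly known, while the target may still be producing torque [1], [2]. Learning this torque online permits low feedback gains. An onboard computer, however, can only hold a model of limited size.

Liu *et al.* in [1] have addressed this task with a sparse GP whose inducing points are fixed and whose coefficients are updated by recursive least squares. Their main result, [1, Theorem 2], states ultimate boundedness with probability $(1-\delta)^3$. The radius is proportional to the predictive standard deviation times a confidence multiplier. The uncertainty must lie in the *reproducing kernel Hilbert space* (RKHS) of the kernel. The analysis treats the controller as continuous in time, and it transfers an error bound for exact GPs to the recursive sparse mean without a separate proof. We do not use that step.

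Nonzero error bounds are also the outcome in [3] and in the recent online schemes [4], [5]. Umlauft and Hirche in [6] have obtained asymptotic stability with a finite data budget, for noise-free labels. Lederer *et al.* in [7] have obtained vanishing errors with noisy labels, by increasing the data density. Boffi *et al.* in [8] have proved convergence for a kernel adaptive law whose complexity grows with time, while its finite-feature version reaches a prescribed nonzero accuracy.

In adaptive control, small-gain arguments for least squares with unmodeled dynamics go back to [9], [10]. The stochastic theory [11]–[13] includes weighted least squares without excitation. It deals with process noise and bounds time-averaged errors. Such bounds do not exclude recurrent bursts [14].

Two gaps thus remain for GP models fitted to noisy labels:

(*i*) A fixed dictionary leaves an approximation error, which enters the ultimate bound.

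(*ii*) Time-averaged guarantees do not make the error converge along individual trajectories.

This paper closes both gaps for set-point control with exact state samples and sufficiently fast sampling. Its contributions are the following.

1) A weighted form of the recursion in [1] gives zero ultimate error with probability one under a small-gain condition (Theorem 2). To our knowledge, this is the first such guarantee for a fixed-size, misspecified GP learned from noisy labels.

2) For any positive gains and admissible inertia mismatch, one finite dictionary meets the condition for all uncertainties in a $C^2$ ball. For RKHS uncertainties and an arbitrary dictionary, the confidence multiplier of [1] is replaced by the RKHS norm (Corollary 1).

3) The proofs cover the sampled-data loop and yield a nonasymptotic bound, which also applies to the unweighted recursion without forgetting (Theorem 1).

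4) Convergence can fail above the threshold. Below it, the unweighted recursion can fail with probability one (Theorem 3).

Several tools are borrowed. Rescaling a Lyapunov function is standard [15], and Lyapunov-dependent dead zones appear in [8]. The quaternion sign selection follows [16]. Lemma 2 builds on the elliptical potential count lemma [17, Exercise 19.3], [18, Lemma 7]. The new element is a data weight that preserves the small-gain cancellation exactly while making the total effect of the noise finite.

Section II states the problem and Section III treats the estimator. Section IV gives the controller and its analysis, Section V the counterexamples, and Section VI the conclusions.

*Notation*: $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. We write $a^\times b=a\times b$, $\log^+=\max(\log,0)$ and $\operatorname{sgn}0=1$. The space of square-summable sequences is $\ell_2$.

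## II. PROBLEM FORMULATION

### A. Uncertain System Model

Let $Q=(q_0,q)$ be the unit error quaternion and $\omega$ the angular velocity. As in [1],

$$
\dot q=\tfrac12(q_0I+q^\times)\omega,\quad \dot q_0=-\tfrac12q^\top\omega,\quad J\dot\omega=-\omega^\times J\omega+u+\tau. \tag{1}
$$

The inertia $J\succ0$ and the locally bounded torque $\tau$ are unknown. Put $\chi=(Q,\omega)\in\mathbb R^7$ and $x=(q,\omega)$. Then $x=0$ means rest at the desired attitude.

For a nominal inertia $J_0\succ0$, define

$$
E=I-J_0^{-1}J,\qquad d=J_0^{-1}\big(\tau+\omega^\times(J_0-J)\omega\big). \tag{2}
$$

The dynamics become

$$
(I-E)\dot\omega=J_0^{-1}(u-\omega^\times J_0\omega)+d. \tag{3}
$$

A subscript $k$ refers to the time $t_k=kT$, where $T\le1$.

**Assumption 1.** The initial state is deterministic, $\chi_k$ is measured exactly, and $u=u_k$ on $[t_k,t_{k+1})$. At time $t_{k+1}$ the learner receives the label $y_k=\Delta_k+\nu_k$, where

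$$
\Delta_k=a_k-J_0^{-1}(u_k-\omega_k^\times J_0\omega_k),\qquad a_k=\frac{\omega_{k+1}-\omega_k}{T}. \tag{4}
$$

With $\mathcal F_k$ generated by $\nu_0,\dots,\nu_{k-1}$ and by $\tau$ on $[0,t_{k+1})$, the noise satisfies $\mathbb E[\nu_k\mid\mathcal F_k]=0$ and $\mathbb E[|\nu_k|^2\mid\mathcal F_k]\le\sigma^2$.

Exact states with noisy labels are also the data model of [1], [5], [7]. Here the noise need not be Gaussian or independent, and the target may react to the entire past. The trajectory up to $t_{k+1}$ is $\mathcal F_k$-measurable.

### B. Control Objectives

The gains $k_p,k_d>0$ are prescribed and may be small. We seek a GP feedforward, fitted to the labels with fixed memory, such that $x(t)\to0$ almost surely. When an additive residual is present, the ultimate error should be proportional to it and independent of $\sigma$.

## III. GAUSSIAN PROCESS FOR WEIGHTED ONLINE LEARNING

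### A. Weighted Recursive Sparse Regression

A kernel $\kappa$ and inducing points $\chi^1,\dots,\chi^M$ define the dictionary $\phi(\chi)=(\kappa(\chi,\chi^i))_{i=1}^M$. The analysis allows any $C^1$ map $\phi:\mathbb R^7\to\mathbb R^M$.

The predictive mean is $\alpha_k^\top\phi$ with $\alpha_k\in\mathbb R^{M\times3}$. Fix any $\alpha_0$ and $P_0\succ0$, for instance from offline training. Given $\mathcal F_k$-measurable weights $w_k\in[0,1]$, update

$$
\begin{aligned}
P_{k+1}^{-1}&=P_k^{-1}+w_k\phi_k\phi_k^\top,\\
\alpha_{k+1}&=\alpha_k+w_kP_{k+1}\phi_k\,(y_k-\alpha_k^\top\phi_k)^\top,
\end{aligned} \tag{5}
$$

where $\phi_k=\phi(\chi_k)$. This is Gaussian conditioning with sample $k$ assigned the noise variance $1/w_k$. It costs $O(M^2)$ operations per step. For $w_k\equiv1$, it is the recursion of [1] with forgetting factor one.

### B. Properties of the Recursion

Define the leverage $h_k=w_k\phi_k^\top P_{k+1}\phi_k\in[0,1)$. For a fixed matrix $\alpha_*$, let

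$$
V_k=\operatorname{tr}\big[(\alpha_k-\alpha_*)^\top P_k^{-1}(\alpha_k-\alpha_*)\big],
$$

$$
m_k=\Delta_k-\alpha_*^\top\phi_k,\qquad \hat e_k=\Delta_k-\alpha_k^\top\phi_k.
$$

The first lemma is a classical least-squares calculation; cf. [12].

**Lemma 1.** Under Assumption 1,

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]-V_k\le w_k\big(|m_k|^2-(1-h_k)|\hat e_k|^2+h_k\sigma^2\big). \tag{6}
$$

*Proof.* Since $(\alpha_k-\alpha_*)^\top\phi_k=m_k-\hat e_k$, substitution of (5) gives

$$
\begin{aligned}
V_{k+1}-V_k&=w_k\big(|m_k-\hat e_k|^2+2(m_k-\hat e_k)^\top(\hat e_k+\nu_k)+h_k|\hat e_k+\nu_k|^2\big)\\
&=w_k\big(|m_k+\nu_k|^2-(1-h_k)|\hat e_k+\nu_k|^2\big).
\end{aligned}
$$

Every quantity on the right except $\nu_k$ is $\mathcal F_k$-measurable. Taking conditional expectations proves (6). ∎

The sum of the leverages can diverge logarithmically. The next lemma shows that a mild discount of small leverages makes it finite.

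**Lemma 2.** Suppose $\phi_k^\top P_0\phi_k\le G$ for all $k$. For every nondecreasing $f:[0,\infty)\to[0,1]$ and every $b>0$,

$$
\sum_{k<n}h_k\le M\log(1+nG),\qquad \sum_{k\ge0}h_kf(bh_k)\le2M\int_0^{bG}\frac{f(\xi)}{\xi}\,d\xi. \tag{7}
$$

Moreover, $h_k\to0$.

*Proof.* With $g_k=w_k\phi_k^\top P_k\phi_k$, we have $h_k=g_k/(1+g_k)\le\log(1+g_k)$. Let $\mathcal I$ be a set of $n$ indices. Deleting the samples outside $\mathcal I$ can only increase each $P_k$. After this deletion, the logarithms telescope by the matrix determinant lemma. Hence

$$
\sum_{k\in\mathcal I}h_k\le\log\det\Big(I+\sum_{k\in\mathcal I}w_kP_0^{1/2}\phi_k\phi_k^\top P_0^{1/2}\Big)\le M\log\Big(1+\frac{nG}M\Big).
$$

This gives the first bound.

Now let $\mathcal I$ be a nonempty finite subset of $\{k:h_k\ge\delta\}$, and put $v=M^{-1}\sum_{\mathcal I}h_k$. Then $n\le Mv/\delta$, so $ve^{v/2}\le e^v-1\le Gv/\delta$. Therefore

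$$
\sum_{k:\,h_k\ge\delta}h_k\le2M\log^+(G/\delta),
$$

which implies $h_k\to0$.

For each level $\lambda\in(0,1)$, the set $\{f>\lambda\}$ is empty or a half-line. The last display thus gives

$$
\sum_kh_k\mathbf 1\{f(bh_k)>\lambda\}\le2M\int_0^{bG}\mathbf 1\{f(\xi)>\lambda\}\frac{d\xi}\xi .
$$

Integration over $\lambda$ proves the second bound. ∎

## IV. GP-BASED ONLINE LEARNING CONTROL

### A. Controller Design

The design starts from a dissipation inequality for the nominal loop.

**Lemma 3.** For all $k_p,k_d>0$ there are $A,B,C,c_q,c_\omega>0$ and $c_a\in(0,1]$, with $B^2<2AC$, such that

$$
\begin{aligned}
&2(A\omega+Bp)^\top a+B|\omega|^2+2Cp^\top\omega\\
&\qquad\le|a+k_pp+k_d\omega|^2-c_q|p|^2-c_\omega|\omega|^2-c_a|a|^2
\end{aligned} \tag{8}
$$

for all $p,\omega,a\in\mathbb R^3$. If $k_d^2>k_p$, one can take

$$
(A,B,C)=(k_d,k_p,k_pk_d),\qquad(c_q,c_\omega,c_a)=(k_p^2,\ k_d^2-k_p,\ 1). \tag{9}
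$$

*Proof.* With (9), expanding the square shows that (8) is an equality. For general gains, take $B=Ak_d$ and $C=A(k_d^2+k_p)$, and write $e=a+k_pp+k_d\omega$. The left side of (8) equals

$$
2A(\omega+k_dp)^\top e-Ak_d|\omega|^2-2Ak_pk_d|p|^2.
$$

Subtracting it from $|e|^2$ leaves at least

$$
\tfrac12|e|^2-2A^2|\omega+k_dp|^2+Ak_d|\omega|^2+2Ak_pk_d|p|^2.
$$

For small $A$, this form is positive definite in $(p,\omega,a)$. Both choices satisfy $B^2<2AC$. ∎

Fix these constants and put $|x|_*^2=c_q|q|^2+c_\omega|\omega|^2$. For $s=\pm1$, define

$$
W^s=A|\omega|^2+2Bs\,q^\top\omega+4C(1-sq_0),\qquad W=\min_{s=\pm1}W^s. \tag{10}
$$

Since $2(1-sq_0)\ge|q|^2\ge1-|q_0|$, there are $\underline c,\bar c>0$ such that

$$
\underline c\,|x|_*^2\le W\le\bar c\,|x|_*^2. \tag{11}
$$

With $(p_0,p)=sQ$, the kinematics give

$$
\dot W^s=2(A\omega+Bp)^\top\dot\omega+Bp_0|\omega|^2+2Cp^\top\omega. \tag{12}
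$$

Choose any $\bar W>8C$ with $\bar W\ge W_0$, and let $\mathcal X$ be the compact set $\{W\le\bar W+1\}$.

**Condition 1.** There are $\alpha_*$ and $\ell,\varepsilon\ge0$, with $\|\alpha_*\|_F+\varepsilon\le\Theta$, such that

$$
|d(t)-\alpha_*^\top\phi(\chi(t))|\le\ell\max_{t_k\le t'\le t}|x(t')|_*+\varepsilon \tag{13}
$$

for all $k$ and $t\in[t_k,t_{k+1})$, as long as the trajectory has remained in $\mathcal X$. In addition, for some $\rho\in[0,1)$,

$$
\ell^2+\|E\|^2/c_a\le\rho^2. \tag{14}
$$

The controller does not know $\alpha_*$, and the model error in (13) may vary arbitrarily in time.

Let $s_k$ attain the minimum in (10) at $t_k$, with ties resolved as $+1$, and put $p_k=s_kq_k$. Let $\mu_k$ be the projection of $\alpha_k^\top\phi_k$ onto the centered ball of radius $\bar\mu$. On a *learning step*, defined by $W_k\le\bar W$, apply

$$
u_k=-J_0(k_pp_k+k_d\omega_k+\mu_k)+\omega_k^\times J_0\omega_k. \tag{15}
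$$

On a *recovery step*, defined by $W_k>\bar W$, apply

$$
u_k=-K(A\omega_k+Bp_k). \tag{16}
$$

To define the weights, choose a nondecreasing *profile* $f:[0,\infty)\to[0,1]$ and set $F(\xi)=\int_0^\xi f$. Put

$$
\bar w_k=\int_0^1f\big((1-v)W_k+vW_{k+1}\big)\,dv. \tag{17}
$$

Use $w_k=\bar w_k$ on learning steps and $w_k=0$ on recovery steps. This weight is $\mathcal F_k$-measurable and is available when $y_k$ arrives. A change of variables and the monotonicity of $f$ give

$$
\begin{gathered}
F(W_{k+1})-F(W_k)=\bar w_k(W_{k+1}-W_k),\\
F(W_k)\le\bar w_kW_k,\qquad \bar w_k\le f(\max\{W_k,W_{k+1}\}).
\end{gathered} \tag{18}
$$

**Algorithm 1.** For $k=0,1,\dots$:

1. Compute $W_k$, $s_k$ and $\mu_k$ from $\chi_k$ and $\alpha_k$.
2. Hold the input (15) or (16) until $t_{k+1}$.
3. Read $\chi_{k+1}$ and $y_k$, compute $w_k$, and perform (5).

### B. Stability Analysis

In this subsection, $c$ denotes positive constants that may change from line to line. These constants, and all smallness thresholds for $T$, depend only on the gains, the constants of Lemma 3, $J_0,\phi,\bar W,\Theta,\rho,\bar\mu,K$, and the number $\bar\rho$ below. They do not depend on $T,f,\sigma,\alpha_0$ or $P_0$.

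Put $z_k=(|x_k|_*^2+c_a|a_k|^2)^{1/2}$. On learning steps, define

$$
e_k=\Delta_k-\mu_k=a_k+k_pp_k+k_d\omega_k.
$$

**Lemma 4.** Let Condition 1 hold. Choose $\bar\mu$ and $K$ sufficiently large, and then $T$ sufficiently small. For every noise realization, the trajectory stays in $\mathcal X$. On recovery steps, $W(\chi(t))\le W_k-(t-t_k)$ for $t\in[t_k,t_{k+1}]$. On learning steps, $|e_k|\le\min\{c,|\hat e_k|\}$ and

$$
\max_{[t_k,t_{k+1}]}|x|_*\le|x_k|_*+cT(z_k+\varepsilon), \tag{19}
$$

$$
|m_k|\le\rho z_k+\varepsilon+cT(z_k+\varepsilon), \tag{20}
$$

$$
W_{k+1}-W_k\le T(|e_k|^2-z_k^2)+cT^2(z_k+\varepsilon)^2. \tag{21}
$$

*Proof.* *Invariance.* By (14), $\|E\|\le\rho$, so $\|J\|$ and $\|J^{-1}\|$ are bounded. While the trajectory is in $\mathcal X$, (13) bounds $d$. Thus $\dot\omega=J^{-1}u_k+O(1)$, where $O(1)$ is independent of $\bar\mu$ and $K$. In particular, $|\dot\chi|\le c$.

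Completing the square in (10) gives $W_k\le|A\omega_k+Bp_k|^2/A+8C$. On a recovery step, (12) therefore yields

$$
\dot W^{s_k}\le-2KA(\bar W-8C)/\|J\|+O(1)+cT\le-1
$$

for large $K$ and small $T$. On a learning step, $W\le W^{s_k}\le\bar W+cT<\bar W+1$. Hence $W$ cannot reach $\bar W+1$ for a first time.

*Saturation.* On a learning step, $e_k=-(I-E)^{-1}\mu_k+O(1)$, so $|e_k|\le c$. With $v=(I-E)^{-1}\mu_k$,

$$
v^\top\mu_k\ge(1-\rho)|v|^2\ge\tfrac14(1-\rho)|\mu_k|^2.
$$

For large $\bar\mu$, it follows that $e_k^\top\mu_k\le0$ whenever $|\mu_k|=\bar\mu$. In that case $\hat e_k=e_k-\lambda\mu_k$ for some $\lambda\ge0$, so $|\hat e_k|\ge|e_k|$. Otherwise $\hat e_k=e_k$.

*Intersample motion.* On a learning interval, put $X=\max|x|_*$ and $\Omega=\operatorname{ess\,sup}|\dot\omega|$. Then $|\chi(t)-\chi_k|\le cT(X+\Omega)$. By (13), the right side of (3) oscillates by at most $c(X+\varepsilon)+cT(X+\Omega)$. Since $a_k$ is the mean of $\dot\omega$,

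$$
\Omega\le|a_k|+c(X+\varepsilon)+cT(X+\Omega),\qquad X\le|x_k|_*+cT(X+\Omega).
$$

For small $T$, these inequalities give

$$
X+\Omega\le c(z_k+\varepsilon),\qquad|\chi(t)-\chi_k|\le cT(z_k+\varepsilon),
$$

and (19) follows. Averaging (3) over the interval and using (13) gives

$$
|m_k|\le\|E\||a_k|+\ell|x_k|_*+\varepsilon+cT(z_k+\varepsilon).
$$

The Cauchy–Schwarz inequality and (14) now prove (20).

Finally, integrate (12) with $s=s_k$ and use $p_0\le1$. Replacing $p,\omega$ by $p_k,\omega_k$ changes the integral by at most $cT^2(z_k+\varepsilon)^2$. Then (8) and $W_{k+1}\le W^{s_k}(\chi_{k+1})$ give (21). ∎

We first bound the cumulative error for an arbitrary profile.

**Theorem 1.** Let Assumption 1 and Condition 1 hold, and take $\bar\mu,K$ as in Lemma 4. Fix $\bar\rho\in(\rho,1)$ and put

$$
r=\frac{\bar c\,\varepsilon^2}{(1-\bar\rho)^2},\qquad S=1+\sigma^2,\qquad G=\max_{\mathcal X}\phi^\top P_0\phi.
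$$

There is $T_*>0$ such that, for all $T\le T_*$, all profiles $f$ and all $n\ge1$, Algorithm 1 satisfies

$$
\mathbb E\sum_{k<n}F(W_k)\le c\Big[V_0+\frac{F(W_0)}T+SM\,\Gamma_n+n\varepsilon^2f(r)\Big], \tag{22}
$$

where

$$
\Gamma_n=\min\Big\{\int_0^{cSG}\frac{f(\xi)}\xi\,d\xi,\ \log(1+nG)\Big\}.
$$

*Proof.* Consider the Lyapunov function $U_k=V_k+F(W_k)/T$, and put $Z_k=z_k^2+\varepsilon^2$.

On a learning step, the identity in (18) multiplies (21) by the same weight $w_k$ that appears in (6). Since $|\hat e_k|\ge|e_k|$, the prediction-error terms cancel up to $w_kh_k|e_k|^2$. With (20) and $|e_k|\le c$, we obtain

$$
\mathbb E[U_{k+1}\mid\mathcal F_k]-U_k\le w_k\Xi_k+c_1Sw_kh_k, \tag{23}
$$

where $c_1$ is a constant and $\Xi_k=(\rho z_k+\varepsilon)^2-z_k^2+cTZ_k$.

*Model error.* Let $\zeta$ be the midpoint of $(1-\bar\rho,1-\rho)$, and put $\gamma=(1-(\rho+\zeta)^2)/8>0$.

If $\varepsilon\le\zeta z_k$, then $Z_k\le2z_k^2$, and $\Xi_k\le-2\gamma Z_k$ for small $T$. If $\varepsilon>\zeta z_k$, then $\Xi_k\le-2\gamma Z_k+c\varepsilon^2$. In this second case, (11) and (19) give

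$$
\max\{W_k,W_{k+1}\}\le\bar c\,\varepsilon^2(\zeta^{-1}+cT)^2\le r
$$

for small $T$, so $w_k\le f(r)$. In both cases,

$$
w_k\Xi_k\le-2\gamma w_kZ_k+c\varepsilon^2f(r). \tag{24}
$$

*Noise.* By (11) and (19), $\max\{W_k,W_{k+1}\}\le c_2Z_k$ for a constant $c_2$. Put $b=c_1c_2S/\gamma$. If $c_1Sh_k>\gamma Z_k$, then $w_k\le f(c_2Z_k)\le f(bh_k)$. Hence, on every learning step,

$$
c_1Sw_kh_k\le\gamma w_kZ_k+c_1Sh_kf(bh_k). \tag{25}
$$

*Summation.* Combine (23)–(25) with $F(W_k)\le w_kW_k\le c_2w_kZ_k$. This gives

$$
\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-c^{-1}F(W_k)+c\varepsilon^2f(r)+c_1Sh_kf(bh_k). \tag{26}
$$

On a recovery step, $V_{k+1}=V_k$, so Lemma 4 and (18) give

$$
U_{k+1}-U_k\le-\bar w_k\le-F(W_k)/(\bar W+1).
$$

Thus (26) holds on every step, and each $U_k$ is integrable by induction. Take expectations, sum over $k<n$, and use $U_n\ge0$. Lemma 2 then gives (22). ∎

A suitable profile makes the right side of (22) bounded in $n$. This gives the main result.

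**Theorem 2.** In the setting of Theorem 1, let $T\le T_*$ and choose a profile with

$$
f(r)=0,\qquad f>0\text{ on }(r,\infty),\qquad\int_0^1\frac{f(\xi)}\xi\,d\xi<\infty. \tag{27}
$$

Then, for every $\sigma$, $\alpha_0$ and $P_0\succ0$, with probability one,

$$
\limsup_{k\to\infty}|x_k|_*\le\sqrt{\bar c/\underline c}\;\frac{\varepsilon}{1-\bar\rho},\qquad\limsup_{t\to\infty}|x(t)|\le c\,\varepsilon. \tag{28}
$$

In particular, **if $\varepsilon=0$, then $q(t)\to0$ and $\omega(t)\to0$ almost surely.** In this case, the profile $f(\xi)=\log^{-2}(e+1/\xi)$, with $f(0)=0$, also gives

$$
\mathbb E\sum_{k\ge0}|x_k|^{2+\delta}<\infty\quad\text{for every }\delta>0. \tag{29}
$$

*Proof.* By (22), (27) and monotone convergence, $\mathbb E\sum_kF(W_k)<\infty$. Hence $F(W_k)\to0$ almost surely. As $F$ is positive and increasing on $(r,\infty)$, we have $\limsup_kW_k\le r$. The first bound in (28) follows from (11).

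Since $T|a_k|\le|\omega_k|+|\omega_{k+1}|$, (19) gives

$$
|x(t)|\le c(|x_k|+|x_{k+1}|+\varepsilon)
$$

on learning intervals. On recovery intervals, $W(\chi(t))\le W_k$, so the same bound holds. This proves the second bound in (28).

The logarithmic profile satisfies (27) with $r=0$. On $[0,\bar W+1]$, the function $F(\xi)\ge\frac12\xi f(\xi/2)$ dominates a positive multiple of $\xi^{1+\delta/2}$. This proves (29). ∎

It remains to verify (13) for concrete classes of targets.

**Corollary 1.** Let Assumption 1 hold and let $\|E\|^2<c_a$. Suppose that $d(t)=g(\chi(t))+d^\circ(t)$ with $|d^\circ(t)|\le\varepsilon_0$.

(a) Let the components of $g$ lie in the RKHS $\mathcal H$ of a $C^1$ kernel, with $\sum_j\|g_j\|_{\mathcal H}^2\le H^2$. Take any inducing points with nonsingular Gram matrix $K_M$. Then (13) holds with $\ell=0$ and

$$
\varepsilon=\varepsilon_0+H\max_{\mathcal X}\sigma_M,\qquad\sigma_M^2(\chi)=\kappa(\chi,\chi)-\phi(\chi)^\top K_M^{-1}\phi(\chi).
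$$

(b) Let $\kappa$ be a squared exponential kernel on $\mathbb R^7$, and let $\mathcal B\supset\mathcal X$ be a closed ball. For all $H,\ell>0$, there are a finite dictionary and a bound $\Theta$ such that (13) holds with $\varepsilon=\varepsilon_0$ for every $g$ with $\|g\|_{C^2(\mathcal B)}\le H$.

Theorem 2 therefore applies in case (a), and in case (b) whenever $\ell^2<1-\|E\|^2/c_a$. In case (b) with $\varepsilon_0=0$, one controller of fixed size gives $x(t)\to0$ almost surely for every such $g$.

*Proof.* (a) Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the span of the dictionary, and let $\alpha_*$ represent $\Pi g$. The reproducing property gives the standard bound

$$
|g_j(\chi)-\Pi g_j(\chi)|=|\langle g_j,(I-\Pi)\kappa(\cdot,\chi)\rangle_{\mathcal H}|\le\|g_j\|_{\mathcal H}\,\sigma_M(\chi).
$$

(b) Consider the $C^1(\mathcal B)$ closure of the span of all translates of $\kappa(\cdot,0)$. It contains all derivatives of $\kappa(\cdot,0)$, as limits of finite differences. It therefore contains all polynomial multiples of $\kappa(\cdot,0)$. By polynomial approximation in $C^1$, it is all of $C^1(\mathcal B)$.

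By the Arzelà–Ascoli theorem, the $C^2$ ball is precompact in $C^1(\mathcal B)$. For any $\eta>0$, it thus has a finite $\eta$-net consisting of finite kernel expansions. Take all their centers as inducing points, together with the two rest states $\chi_\pm=(\pm1,0,0)$.

Given $g$, correct a nearest net element by a combination of $\kappa(\cdot,\chi_\pm)$ so that the error vanishes at both $\chi_\pm$. The two coefficients are $O(\eta)$, with a constant depending only on $\kappa$. The resulting $\alpha_*$ is bounded uniformly in $g$, and the error has Lipschitz constant $O(\eta)$. Since $\min_\pm|\chi-\chi_\pm|\le\sqrt2\,|x|$ on $\mathcal X$, a small enough $\eta$ gives (13). ∎

**Remark 1.** Compared with [1, Theorem 2], the guarantee improves in three ways.

1) *Radius and probability.* The radius in [1] is proportional to $\|\beta\|\sup\|\Sigma_\Delta^{1/2}\|$, where $\beta_j^2=2\|g_j\|_{\mathcal H}^2+300\gamma_j\log^3((N+1)/\delta)$. Here $N$ is the number of samples and $\gamma_j$ is an information gain. Corollary 1(a) removes the second term and holds with probability one. For the same kernel and inducing points, $\sigma_M^2$ is at most the sparse predictive variance of [1]. Corollary 1(b) removes the approximation error from the radius altogether.

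2) *Target class.* Part (b) needs no RKHS membership. It covers gyroscopic mismatch and a resisting target with a PD law, even when that law is much stiffer than the servicer's.

3) *Inertia.* If $k_d^2>k_p$, then $c_a=1$ by (9). The choice $J_0=jI$ with $j\ge\|J\|$ gives $\|E\|=1-\lambda_{\min}(J)/j<1$. Any inertia with known positive eigenvalue bounds is then admissible.

**Remark 2.** Algorithm 1 is a modification of the controller in [1]. It adds the weight, the sign selection, the saturation and the recovery step. It uses constant gains, has no forgetting, and omits $u$ from the GP input. Integral action and direct adaptive laws can also remove offsets by using the exact state. The results here concern feedforward obtained by regression on noisy labels.

## V. SHARPNESS RESULTS

For $f\equiv1$ and $\varepsilon=0$, Theorem 1 gives

$$
\mathbb E\sum_{k<n}|x_k|^2=O(\log n). \tag{30}
$$

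We now show that this bound does not imply convergence, and that the threshold in (14) cannot be raised.

### A. Single-Axis Setting

Let $J=J_0=I$, $k_d^2>k_p$, $Tk_d<1$, $\alpha_0=0$ and $P_0=I$, and use the constants (9). The initial error $x_0\ne0$, the torque and the noise all lie along one axis. We therefore treat $q,\omega,d,\nu$ as scalars. Put $\psi=q_0q$, so that $k_p|\psi|\le|x|_*$.

**Theorem 3.** In this setting, the following hold.

(a) Let $\ell>1$, $\phi\equiv1$ and $\nu_k=0$. For every profile, there is a torque satisfying (13) with $\alpha_*=0$ and $\varepsilon=0$ for which $x_k\not\to0$.

(b) Let $\frac12<\ell<1$, $\phi=(1,\psi)^\top$, and let the $\nu_k$ be independent standard Gaussian variables. Take $\bar\mu,K,T$ as in Theorem 1, and take $f\equiv1$. There is a causal torque satisfying Condition 1 with $\alpha_*=0$ and $\varepsilon=0$ for which $\mathbb P(x_k\to0)=0$.

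In case (b), every profile satisfying (27) with $r=0$ gives convergence with probability one against all torques in the same class.

Both parts use one construction. The target holds $d=d_k$ on each sampling interval, so $\Delta_k=d_k$. It suffices for (13) that $|d_k|\le\ell|x_k|_*$. Write $\alpha_k^\top\phi_k=b_k+\theta_k\psi_k$, with $\theta_k=0$ in case (a).

Consider a trajectory with $x_k\to0$. All late steps are learning steps, and $a_k,d_k,\mu_k\to0$, so the saturation is eventually inactive. Moreover, $p_k=(1+o(1))\psi_k$. Since $2\psi$ is the sine of the rotation angle, for large $k$,

$$
\begin{aligned}
a_k&=d_k-\mu_k-k_pp_k-k_d\omega_k,\\
\psi_{k+1}-\psi_k&=\tfrac T4(\omega_k+\omega_{k+1})(1+o(1)).
\end{aligned} \tag{31}
$$

For $\beta>0$, the matrix

$$
\mathsf A=\begin{pmatrix}1+\beta T^2/4&\ \beta T/2-\beta k_dT^2/4\\ T&1-k_dT\end{pmatrix}
$$

has positive entries. Its Perron root exceeds one and has a positive left eigenvector $(l_1,l_2)$. Put $L_k=l_1(\beta\psi_k-b_k)+l_2\omega_k$. For $\eta>0$, define the *release torque*

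$$
d_k=(k_p+\beta+\theta_k)\psi_k+\eta_k|x_k|_*\operatorname{sgn}L_k,\qquad\eta_k\in\{\eta,2\eta\}. \tag{32}
$$

Under (32), equation (31) shows that $\xi_k=(\beta\psi_k-b_k,\omega_k)^\top$ obeys

$$
\xi_{k+1}=\mathsf A\xi_k+\binom{\beta T^2/4}{T}\eta_k|x_k|_*\operatorname{sgn}L_k-\binom{b_{k+1}-b_k}{0}+o(|L_k|+|x_k|).
$$

Multiply by $(l_1,l_2)$. For some $\Lambda>1$ and all late steps that use (32),

$$
|L_{k+1}|\ge\Lambda|L_k|+c^{-1}|x_k|-c|b_{k+1}-b_k|. \tag{33}
$$

In this section, $c$ may also depend on $T,\beta$ and $\eta$.

### B. Failure Above the Threshold

*Proof of Theorem 3(a).* Choose $\beta,\eta$ with $1+\beta/k_p+2\eta\le\ell$, and use (32) at every step. When $x_k\ne0$, at least one of the two values of $\eta_k$ gives $\omega_{k+1}\ne0$. Select such a value, so that $x_k\ne0$ for all $k$.

Suppose $x_k\to0$. Then $L_k\to0$, and Lemma 2 gives

$$
b_{k+1}-b_k=h_k(d_k-b_k)=o(|L_k|+|x_k|).
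$$

By (33), $|L_k|$ is eventually strictly increasing. This contradicts $L_k\to0$. ∎

### C. Failure Without Weighting

The target first teaches the model a slope and then reverses its own torque.

We use Hardy's inequality, $\sum_{k=1}^n(k^{-1}\sum_{i<k}v_i)^2\le4\sum_{i<n}v_i^2$, and two facts about a standard Gaussian random walk $N_k$. Almost surely,

$$
N_k=O(\sqrt{k\log\log k}),\qquad\liminf_{n\to\infty}\frac1{\log n}\sum_{k=1}^n\frac{N_k^2}{k^2}>0. \tag{34}
$$

The first is the law of the iterated logarithm. The second follows from the almost sure central limit theorem [19], by which $(\log n)^{-1}\sum_{k\le n}k^{-1}\mathbf 1\{|N_k|>\sqrt k\}\to\mathbb P(|N_1|>1)$.

*Proof of Theorem 3(b).* Choose $\beta,\eta$ with $1-\ell+3\beta/k_p+\eta\le\ell$. The target alternates between two modes, starting with the first:

- In *training mode*, it applies $d_k=-\ell k_p\psi_k$. It switches as soon as $|\theta_k+\ell k_p|\le\beta$.
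- In *release mode*, it applies (32) with $\eta_k=\eta$. It switches as soon as $|\theta_k+\ell k_p|>2\beta$.

Switches take effect before $d_k$ is chosen. Hence $|d_k|\le\ell|x_k|_*$ in both modes.

With sums over $i<k$, define

$$
\begin{aligned}
n_k&=1+\textstyle\sum w_i,&R_k&=\textstyle\sum w_i\psi_i,&\Psi_k&=1+\textstyle\sum w_i\psi_i^2,\\
N_k&=\textstyle\sum w_i\nu_i,&Y_k&=\textstyle\sum w_i\psi_i\nu_i,&D_k&=\textstyle\sum w_id_i.
\end{aligned}
$$

The normal equations of (5) are

$$
\begin{aligned}
n_kb_k+R_k\theta_k&=D_k+N_k,\\
R_kb_k+\Psi_k\theta_k&=\textstyle\sum w_i\psi_id_i+Y_k.
\end{aligned} \tag{35}
$$

Since $P_k^{-1}\succeq I$, we have $\Psi_k-R_k^2/n_k\ge1$.

We work on the event $\{x_k\to0\}$ and discard null sets. There, $w_k=1$ eventually. Thus $n_k=k+O(1)$, and $N_k$ eventually differs from a Gaussian random walk by a constant, so (34) holds.

*Step 1: $\psi$ and $d$ cannot both belong to $\ell_2$.* Suppose they do. Then the martingale $Y_k$ converges, and $R_k,D_k=O(\sqrt k)$. Equations (34) and (35) give $\theta_k=O(\sqrt{\log\log k})$. For large $k$,

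$$
\mu_k-N_k/n_k=D_k/n_k+\theta_k(\psi_k-R_k/n_k).
$$

By Hardy's inequality, $\sum_{k\le n}(\mu_k-N_k/n_k)^2=O(\log\log n)$.

On the other hand, (31) shows successively that $\omega_k+\omega_{k+1}$, $a_k+a_{k+1}$ and $\mu_k+\mu_{k+1}$ belong to $\ell_2$. The increments of $N_k/n_k$ also belong to $\ell_2$, because $\sum_{k\ge1}\nu_k^2/k^2<\infty$ and (34) holds. Therefore $\sum_{k\le n}(N_k/n_k)^2=O(\log\log n)$, contradicting (34).

*Step 2: the target eventually stays in training mode.* Put $v_k=w_kP_{k+1}\phi_k$. Then

$$
\alpha_{k+1}-\alpha_k=v_k(\hat e_k+\nu_k),\qquad v_kv_k^\top\preceq P_k-P_{k+1}.
$$

Thus $\sum|v_k|^2\le2$. It follows that $\sum v_k\nu_k$ converges and $\sum|v_k|^2\nu_k^2<\infty$. As $\hat e_k\to0$, we get $\sum|\alpha_{k+1}-\alpha_k|^2<\infty$.

Let $m$ be large, and let the steps $m,\dots,n-1$ be in release mode. Squaring (33) and using Young's inequality gives

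$$
\Lambda^2L_k^2+c^{-1}|x_k|^2\le\Lambda L_{k+1}^2+c|b_{k+1}-b_k|^2.
$$

Summation yields

$$
\sum_{k=m}^{n-1}(L_k^2+|x_k|^2)\le cL_n^2+c\sum_{k\ge m}|b_{k+1}-b_k|^2. \tag{36}
$$

The slope $\theta_k$ is bounded during release and one step afterwards. Hence $b_n=\mu_n-\theta_n\psi_n$ and $L_n$ are bounded, and so is the right side of (36), uniformly in such $m,n$.

During release, $|\hat e_k|\le c(|L_k|+|x_k|)$. By the Cauchy–Schwarz inequality and (36),

$$
|\theta_n-\theta_m|\le\Big(\sum_{k\ge m}|v_k|^2\Big)^{1/2}\Big(\sum_{k=m}^{n-1}\hat e_k^2\Big)^{1/2}+\Big|\sum_{k=m}^{n-1}v_k\nu_k\Big|\to0
$$

as $m\to\infty$, uniformly in such $n$. Ending a release phase requires a change in slope larger than $\beta$, so a phase that starts late enough never ends. But an endless release phase gives $x\in\ell_2$ by (36), contradicting Step 1. The claim follows.

*Step 3: training cannot last forever.* If it does, then $d_k=-\ell k_p\psi_k$ eventually, and Step 1 gives $\Psi_k\to\infty$. From (35),

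$$
\theta_k+\ell k_p=\frac{Y_k-R_kN_k/n_k+O(1)}{\Psi_k-R_k^2/n_k}. \tag{37}
$$

The martingale strong law gives $Y_k=o(\Psi_k)$. By (30), Hardy's inequality and $\mathbb EN_k^2\le k$,

$$
\mathbb E\sum_{k=1}^n\frac{R_k^2+N_k^2}{k^2}=O(\log n).
$$

Dividing by $\log n$ and applying Fatou's lemma shows that $\liminf_k(R_k^2+N_k^2)/k<\infty$ almost surely. Along a subsequence on which this ratio is bounded, (37) tends to zero. This triggers a release phase.

Steps 2 and 3 contradict each other, so $\mathbb P(x_k\to0)=0$. ∎

## VI. CONCLUSION

With exact state samples and sufficiently fast sampling, a fixed sparse GP trained on noisy labels can regulate the attitude of a combined spacecraft exactly, with probability one. It suffices that the model error be proportional to the state and, together with the inertia mismatch, satisfy a small-gain bound. A suitable finite dictionary meets the model-error requirement for a whole $C^2$ ball of target laws. In general, the threshold cannot be raised and the data weight cannot be dropped.

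The analysis gives no numerical value for the admissible sampling period and no bound on the dictionary size in Corollary 1(b). State measurement noise and prescribed actuator limits remain to be treated.
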